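# A Conservation Law for Neural Gradient Flows: Non-degeneracy and Global Convergence of the Gauss–Newton Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theories for the Gauss–Newton flow of a finite network assume that the Jacobian stays non-degenerate, and verify this only for short trajectories. We find an exact law that enforces non-degeneracy globally. Under Gaussian inputs, for erf committee machines and for Gaussian networks, every directional gradient energy obeys the same differential identity as in the unconstrained Hilbert-space flow. Suppose the target depends on $r$ of $d$ variables and the width satisfies $m\le d-r$. Then the undamped flow never degenerates from any initialization outside an explicit null set. Among smooth bounded odd activations, only erf has this property, and for tanh it fails on an open set. For every positive, compactly supported single-index mixture target, we then prove global convergence of the Gaussian network from almost every initialization. A target with at most $m$ components is recovered at rate $e^{-t}$, with no separation or overparameterization. For all other such targets, the Jacobian is uniformly non-degenerate and the final error is $O((C/m)^m)$.

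**Keywords:** Gauss–Newton method, natural gradient, conservation law, Jacobian non-degeneracy, Gaussian mixtures, global convergence

## 1 Introduction

The energy $\mathcal F[u]=\frac12\|u-f\|^2$ on a Hilbert space $\mathcal H$ has a gradient flow that converges like $e^{-t}$. Restricting this flow to a neural network gives the Gauss–Newton, or natural gradient, flow. Zheng, Wang and Yang (2026) studied it as the inner solver of a minimizing movement scheme (MMS). Their theory needs a lower bound on the smallest singular value of the Jacobian along the whole trajectory, which they derive when training starts close to the minimizer.

In their experiments Gauss–Newton kept the Jacobian non-degenerate where other solvers did not, and they asked whether this can be proved. The question matters because the undamped flow ceases to exist when two neurons collide. We answer it for two classical networks, and use the answer to prove global convergence without a warm start.

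### 1.1 The Gauss–Newton Flow

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $\mathcal H=L^2(\gamma)$, and let $f\in H^1(\gamma)$. For a network $u(\theta)$, write $J=\mathrm Du(\theta)$ and let $P$ be the orthogonal projector onto $\operatorname{Im}J$. The flow is

$$J^*J\dot\theta=J^*(f-u),\qquad\text{equivalently}\qquad \dot u=P(f-u).\tag{1}$$

Where $J$ is injective, this is a smooth ODE that does not depend on the choice of coordinates. It is the small-step limit of the MMS with one Gauss–Newton iteration per step. We say that a trajectory *degenerates* if its maximal solution in this region ends in finite time.

### 1.2 Two Networks

**(E) The erf committee machine** (Saad and Solla, 1995) is
$$u=\sum_{j=1}^m a_j\operatorname{erf}(v_j\cdot x/\sqrt2),$$
with fixed $a_j\neq0$ and trained $v_j\in\mathbb R^d$. We use the coordinates $w_j=v_j/\sqrt{1+|v_j|^2}$ in the open unit ball.

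**(G) The Gaussian network** is
$$u=\sum_{j=1}^m a_j\varphi_{w_j},\qquad \varphi_w(x)=e^{w\cdot x-|w|^2/2},$$
with both $a_j>0$ and $w_j\in\mathbb R^d$ trained. Put $g_w=e^{-|w|^2/2}\varphi_w$ and $\nu_j=a_je^{|w_j|^2/2}$, so that $u=\sum_j\nu_jg_{w_j}$.

Multiplication by the square root of the Gaussian density identifies $\mathcal H$ with $L^2(\mathbb R^d)$. It turns $g_w$ into the unit-norm bump $(2\pi)^{-d/4}e^{-|x-2w|^2/4}$. Thus (G) is least-squares fitting of a Gaussian mixture, and translating all centres is a unitary operation.

### 1.3 Main Results

- **An exact law (Theorem 2).** If $f$ does not depend on a direction $e$, then $e^t\|\partial_eu_t\|$ is constant. This also holds for a class of networks of arbitrary depth.
- **Non-degeneracy (Theorem 3, Corollary 4).** Suppose $f$ depends only on the projection of $x$ onto a subspace $V$. If the components of the $w_j(0)$ orthogonal to $V$ are linearly independent, then (E) and (G) never degenerate. The bounds are explicit and do not involve $d$.
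- **Rigidity (Theorem 6).** The corresponding statement is false for every other smooth bounded odd activation.
- **Global convergence (Theorem 7).** For positive single-index mixtures and $m\le d-1$, almost every trajectory of (G) converges to the target when the target is representable. Otherwise it reaches an error that is superexponentially small in $m$.

**Scope of this paper.** We treat the population loss in continuous time. Theorem 3 allows arbitrary $H^1$ targets. Global convergence is proved only for single-index mixtures, and the constant in its rate depends on the initialization.

### 1.4 Related Work

**(i) Gauss–Newton and Dirac–Frenkel dynamics.** Zhang, Martens and Grosse (2019), Cayci (2024) and Zheng et al. (2026) control the Jacobian by keeping the parameters near their initial values. For evolution equations, degeneration is known as tangent space collapse (Zhang et al., 2024). It is usually handled by modifying the dynamics (Lubich and Nick, 2025; Raviola and Peherstorfer, 2026). Rattray, Saad and Amari (1998) studied natural gradient learning of (E) by statistical mechanics. Amari et al. (2018) analyzed natural gradient dynamics locally near singularities.

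**(ii) Conservation laws.** In variational quantum dynamics, a self-adjoint operator tangent to the approximation manifold satisfies an exact Ehrenfest identity (Lubich, 2008, Chapter II). Theorem 2 applies that principle to a dissipative flow. What is new is that directional Ornstein–Uhlenbeck operators are tangent to these networks, and that the resulting invariants exclude degeneration.

The known laws for training come mainly from parameter symmetries (Marcotte, Gribonval and Peyré, 2024). They give convergence for linear networks (Zhang and Peyré, 2026) and keep ReLU networks away from certain singularities (Nurisso et al., 2026). Networks (E) and (G) have no continuous parameter symmetry.

**(iii) Global convergence for mixtures.** The closest results concern the likelihood, so the loss in Table 1 differs between the last row and the others. Jin et al. (2016) showed that EM with fixed equal weights can fail with high probability at exact parametrization.

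| Reference | Target | Initialization | Rate |
|---|---|---|---|
| Xu, Fazel and Du (2024) | one Gaussian | global | sublinear |
| Zhou et al. (2025) | separated mixture | random, overparameterized | sublinear |
| Wang, Charisopoulos and Fazel (2026) | finite mixture | local, overparameterized | linear |
| Theorem 7 | any finite collinear mixture | almost every, exact width allowed | $e^{-t}$ |

*Table 1: Convergence guarantees for Gaussian mixtures.*

The usual proof that saddles are avoided (Lee et al., 2016) does not apply to (1), because the relevant saddles lie where the vector field is undefined. We use a volume argument driven by the conservation law.

### 1.5 Notations and Organization of This Paper

We write $\|\cdot\|$ for the norm of $\mathcal H$, $|\cdot|$ for Euclidean and Frobenius norms, and $P^\perp=I-P$. The matrix $W$ has rows $w_j$. Section 2 proves the law, Section 3 non-degeneracy, Section 4 rigidity and Section 5 global convergence. Appendix A contains the volume argument.

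## 2 An Exact Law for the Gradient Energy

This section identifies self-adjoint operators that are tangent to the network at every parameter.

Each $u\in\mathcal H$ has symmetric Hermite tensors $u_k$, normalized so that $\|u\|^2=\sum_k|u_k|^2$ (Janson, 1997). For a unit vector $e$, let
$$N_e=\partial_e^*\partial_e=-\partial_e^2+(e\cdot x)\partial_e.$$
It acts on $u_k$ as the derivative at $s=0$ of $(I+see^\top)^{\otimes k}u_k$. The sum $N$ of these operators over an orthonormal basis multiplies $u_k$ by $k$.

**Definition 1 (Equivariant network).** A $C^1$ map $(W,\vartheta)\mapsto u\in H^1(\gamma)$ on an open set is *equivariant* if $u_k=(W^\top)^{\otimes k}T_k(\vartheta)$ for tensors $T_k$ that do not depend on $W$.

A neuron of (E) equals $\mathbb E\operatorname{sign}(w\cdot x+\sqrt{1-|w|^2}\,\xi)$ with $\xi$ standard normal. By Mehler's formula its tensors are $c_kw^{\otimes k}$, where $\sum_kc_k^2s^k=\frac2\pi\arcsin s$. The tensors of $\varphi_w$ are $w^{\otimes k}/\sqrt{k!}$. So both networks are equivariant, and

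$$\|\partial_eu\|^2=\sum_{i,j}a_ia_jK'(w_i\cdot w_j)(w_i\cdot e)(w_j\cdot e),\tag{2}$$

with $K=\frac2\pi\arcsin$ for (E) and $K=\exp$ for (G).

Mehler's formula also covers $x\mapsto\mathbb E\,\mathcal N_\vartheta(Wx+(I-WW^\top)^{1/2}\xi)$ with $\|W\|_{\rm op}<1$. Here $\mathcal N_\vartheta$ is any deep network that is $C^1$ in $\vartheta$ with values in Gaussian $L^2$.

**Theorem 2 (Conservation law).** *Along any $C^1$ solution of (1) for an equivariant network, and for every unit vector $e$,*

$$\frac12\frac{d}{dt}\|\partial_eu\|^2=\langle\partial_eu,\partial_ef-\partial_eu\rangle.\tag{3}$$

*Consequently,*

$$\big|\,\|\partial_eu_t\|-e^{-t}\|\partial_eu_0\|\,\big|\le(1-e^{-t})\|\partial_ef\|,\qquad \|\nabla u_t\|\le D:=\max\{\|\nabla u_0\|,\|\nabla f\|\}.\tag{4}$$

*In particular, $\|\partial_eu_t\|=e^{-t}\|\partial_eu_0\|$ whenever $\partial_ef=0$.*

**Proof.** Differentiating along $W(I+see^\top)$ shows that $N_eu\in\operatorname{Im}J$. Hence
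$$\langle N_eu,\dot u\rangle=\langle N_eu,P(f-u)\rangle=\langle N_eu,f-u\rangle,$$
which is (3). Cauchy–Schwarz and integration give the first bound in (4). Summing (3) over a basis gives the second. ∎

If $f$ depends only on $x_V$, the Gaussian Poincaré inequality now gives
$$\|u_t-\mathbb E[u_t\mid x_V]\|\le e^{-t}\|\nabla_{V^\perp}u_0\|.$$
The network therefore forgets irrelevant inputs at the rate of the Hilbert-space flow. The next section uses the other half of the identity: it cannot forget them any faster.

## 3 Global Non-degeneracy of the Jacobian

The quadratic form (2) has rank at most $m$, and loses rank when neurons collide. By Theorem 2, this cannot happen if the form has rank $m$ on directions that the target ignores.

Fix an $m$-dimensional subspace $Y$. With $e$ ranging over its unit vectors, define

$$\lambda_0=\min_e\|\partial_eu_0\|,\qquad \Gamma=\max_e\|\partial_ef\|,\qquad \lambda(t)=e^{-t}\lambda_0-(1-e^{-t})\Gamma.$$

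By (2) and the Schur product theorem, $\lambda_0>0$ exactly when the projections of the $w_j(0)$ onto $Y$ are linearly independent.

**Theorem 3 (Non-degeneracy).** *Assume $\lambda_0>0$. For (E) and (G), the solution of (1) exists, with $J$ injective, on $[0,T_*)$. Here $T_*=\log(1+\lambda_0/\Gamma)$, and $T_*=\infty$ if $\Gamma=0$. On this interval the following bounds hold.*

*(E) Let $A=\sum_j|a_j|$, $a_*=\min_j|a_j|$ and $\kappa=\lambda(t)^2/(D(D+A))$. Then*

$$\sigma_{\min}(W)\ge\kappa,\qquad 1-|w_j|^2\ge\frac15\Big(\frac{a_*\kappa}{D}\Big)^4,\qquad \sigma_{\min}(J)\ge\frac{a_*\kappa^3}{6\sqrt m}.$$

*(G) Let $B=\max\{\|u_0\|,\|f\|\}$ and $\kappa=\min\{1,\lambda(t)/(B\sqrt m)\}$. Then the centres are $\kappa$-separated, and*

$$\|J\delta\|^2\ge\frac{\kappa^6}{960\,m}\sum_j\big(\delta\nu_j^2+\nu_j^2|\delta w_j|^2\big).$$

**Corollary 4.**

*(a) Suppose $f$ depends only on $x_V$, and the components of the $w_j(0)$ in $V^\perp$ are linearly independent. Then the flow never degenerates. This covers almost every initialization when $m\le d-\dim V$. It applies to any target and width after adding $m$ dummy Gaussian inputs.*

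*(b) Let $f$ be arbitrary, and rotate a fixed family of independent initial weights uniformly at random. With probability at least $1-\delta$, the flow exists up to time $\frac12\log(\delta d/m)+\log(\lambda_0/\|\nabla f\|)$. Here $\lambda_0$ depends only on the $a_j$ and on the Gram matrix of the family.*

**Proof.** For (a), let $Y$ be the span of those components, so that $\Gamma=0$. For (b), let $Y$ be the span of the weights. Then $\mathbb E\Gamma^2\le(m/d)\|\nabla f\|^2$, and Markov's inequality applies. ∎

For (E), a very steep neuron might carry gradient energy in a direction almost orthogonal to its weight. The next lemma excludes this.

**Lemma 5.** *For (E), suppose $\|\nabla u\|\le D$. Let $e$ be a unit vector and $\delta=\max_j|w_j\cdot e|$. Then $\|\partial_eu\|^2\le\delta D(D+A)$.*

**Proof.** We may assume $\delta,D>0$. Let $\eta>\delta^2$. The operators $N_e$ and $N$ commute, so $N_e\le\eta N+(N_e-\eta N)_+$.

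Let $\psi$ be the $j$th neuron and $p=(w_j\cdot e)^2$. Its squared norm in the eigenspace $\{N=k,\ N_e=l\}$ is $c_k^2\binom kl p^l(|w_j|^2-p)^{k-l}$. This is at most $c_k^2\,\mathbb P(X_k=l)$, where $X_k$ is binomial with parameters $k$ and $p$.

Using $(x-c)_+\le x^2/(4c)$, $\operatorname{Var}X_k\le kp$ and $\sum_kc_k^2=1$, we get

$$\langle\psi,(N_e-\eta N)_+\psi\rangle\le\sum_{k\ge1}c_k^2\,\mathbb E(X_k-\eta k)_+\le\frac{\delta^2}{4(\eta-\delta^2)}.$$

The triangle inequality gives
$$\|\partial_eu\|^2\le\eta D^2+\frac{A^2\delta^2}{4(\eta-\delta^2)}.$$
Take $\eta=\delta^2+A\delta/(2D)$ and use $\delta\le1$. ∎

**Proof of Theorem 3.** While the solution exists and $t<T_*$, (4) gives $\|\partial_eu\|\ge\lambda:=\lambda(t)>0$ for unit $e\in Y$. It suffices to prove the stated bounds and to confine the parameters to a compact set on each $[0,T]$ with $T<T_*$.

*Network (E).* Lemma 5 gives $|We|\ge\kappa|e|$ on $Y$. Hence $\kappa\le1$, and there are $y_i\in Y$ with $w_j\cdot y_i=\delta_{ij}$ and $|y_i|\le1/\kappa$. By (2),
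$$\tfrac2\pi a_i^2(1-|w_i|^4)^{-1/2}=\|\partial_{y_i}u\|^2\le D^2/\kappa^2.$$
This proves the bound on $1-|w_i|^2$.

Let $Z=J\delta$. Its third Hermite tensor defines the cubic
$$Z_3(y)=3c_3\sum_ja_j(w_j\cdot y)^2(\delta w_j\cdot y),\qquad c_3^2=\frac1{3\pi}.$$
Direct differentiation gives
$$3c_3a_i\,\delta w_i=\nabla Z_3(y_i)-2Z_3(y_i)w_i.$$
The right side has norm at most $5\kappa^{-3}\|Z\|$. Squaring and summing over $i$ proves the bound on $\sigma_{\min}(J)$. These bounds also give compactness.

*Network (G).* Since $u\in\operatorname{Im}J$, we have $\frac12\frac d{dt}\|u\|^2=\langle u,f-u\rangle$. By positivity, $\nu_j\le\|u\|\le B$.

Define $X:Y\to\mathbb R^m$ by $(Xe)_j=\nu_jw_j\cdot e$. Then

$$\partial_eu=\sum_j(Xe)_j\,g_{w_j},\tag{5}$$

so $|Xe|\ge\lambda|e|/\sqrt m$. There are therefore dual vectors $y_i\in Y$ with $|y_i|\le\sqrt m\,\nu_i/\lambda\le1/\kappa$. This gives the separation, and also $\nu_i|w_i|\ge\lambda/\sqrt m$.

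A polynomial $b$ with homogeneous tensors $b_k$ can be written as $b(w)=\langle\hat b,\varphi_w\rangle$, where $\|\hat b\|^2=\sum_kk!\,|b_k|^2$. Translate $w_i$ to the origin. If $b$ and $\nabla b$ vanish at all other centres, then

$$\langle\hat b,J\delta\rangle=\delta\nu_i\,b(0)+\nu_i\,\delta w_i\cdot\nabla b(0).\tag{6}$$

The function $1+y_i\cdot w$ vanishes at the other translated centres. Apply (6) to $(1+y_i\cdot w)^2(\ell\cdot w)$ with $|\ell|=1$, and to $(1+y_i\cdot w)^2(1-2y_i\cdot w)$. This gives
$$\nu_i|\delta w_i|\le4\sqrt6\,\kappa^{-2}\|J\delta\|,\qquad |\delta\nu_i|\le12\sqrt6\,\kappa^{-3}\|J\delta\|,$$
and hence the stated bound.

Finally, $\|\dot u\|\le2B$, so $|\dot w_i|\le C_T/\nu_i\le C_T'|w_i|$ on $[0,T]$. The centres stay bounded, and thus each $\nu_i$ stays bounded away from zero. ∎

## 4 Rigidity: The Error Function Is the Only Such Sigmoid

We now show that the choice of activation in (E) is forced. Let $\sigma$ be odd, smooth and nonconstant, and suppose it is bounded together with its derivatives. Consider $u=\sum_ja_j\sigma(v_j\cdot x)$ with fixed $a_j>0$. Call an initialization *admissible* if the components of the $v_j$ orthogonal to $e_1$ are linearly independent.

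At an admissible point $J$ is injective. Indeed, suppose $J\delta=0$ and $\delta v_i\ne0$. Restrict this identity to a line on which every $v_j\cdot x$ with $j\ne i$ is constant, $v_i\cdot x$ varies, and $\delta v_i\cdot x\not\equiv0$. It makes $\sigma'$ a ratio of affine functions, which is impossible.

**Theorem 6 (Finite-time degeneration).**

*(a) Suppose $\sigma$ is not of the form $c\operatorname{erf}(bz)$. Let $m=2$, $a_1=a_2$ and $d\ge3$. Then some smooth target $f(x_1)$ has an admissible initialization that degenerates.*

*(b) For $\sigma=\tanh$, any $m\ge2$ and any $d\ge m+1$, some smooth target $f(x_1)$ has a nonempty open set of admissible initializations that degenerate.*

*In both cases the parameters stay bounded and $\sigma_{\min}(J)\to0$.*

**Proof.** We construct a local minimum at which all neurons coincide, in the spirit of Fukumizu and Amari (2000).

The equation $\sigma''=cz\sigma'$ forces $\sigma$ to be a scaled error function. So there is $r\in C_c^\infty(\mathbb R)$ with
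$$\mathbb E[rz\sigma']=0,\qquad \mathbb E[r\sigma'']=-1.$$
For tanh, $\sigma''/\sigma'$ is not rational, so we may also require $\mathbb E[rz^2\sigma'']=-1$.

Put $u^*=\sum_ja_j\sigma(x_1)$ and $f=u^*+\tau r(x_1)$, with $\tau>0$ small. The function $R(v)=\langle r,\sigma(v\cdot x)\rangle$ has $\nabla R(e_1)=0$. Its Hessian at $e_1$ equals $-I$ on $e_1^\perp$, and on all of $\mathbb R^d$ in case (b).

Write $v_j=e_1+c+z_j$ with $\sum_ja_jz_j=0$, and set $S=\sum_ja_j|z_j|^2$. In case (a), restrict to parameters for which the reflection $x_3\mapsto-x_3$ exchanges the two neurons. This set is invariant by uniqueness, and on it $z_j\parallel e_3$.

In both cases Taylor expansion gives

$$\mathcal F[u]-\mathcal F[u^*]=\frac\tau2S+\frac12\Big(\sum_ja_j\Big)^2\|\sigma'(x_1)\,c\cdot x\|^2+O(\tau|c|^2)+o(|c|^2+S).$$

For small $\tau$ the collision point is a strict local minimum. Trajectories that start sufficiently near it stay near it.

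The tangent vector $Z=J(z_1,\dots,z_m)$ satisfies
$$\|Z\|=O(S),\qquad \langle f-u,Z\rangle=-\tau S+o(S).$$
Injectivity of $J$ requires $S>0$, so $\|P(f-u)\|\ge c_0>0$ along such trajectories. The energy then decreases at rate at least $c_0^2$, and the solution must end in finite time. Since it is bounded, $\sigma_{\min}(J)\to0$.

Admissible points exist arbitrarily near the collision. In case (a), take $v_{1,2}=e_1+\delta e_2\pm\delta e_3$. ∎

## 5 Global Convergence for Single-Index Mixtures

We now consider (G). Write $w_j=(\alpha_j,\beta_j)\in\mathbb R\times\mathbb R^{d-1}$, and abbreviate $\varphi_{se_1}$ to $\varphi_s$. Let

$$f=\int\varphi_s\,d\mu(s),$$

where $\mu$ is a nonzero finite positive measure on $[-L,L]$. Up to a rigid motion, this covers every finite mixture with collinear centres, and in particular every two-component mixture. Singular values of $J$ refer to the coordinates $(\nu,w)$.

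**Theorem 7 (Global convergence).** *Let $m\le d-1$. For Lebesgue-almost every initialization in $(0,\infty)^m\times(\mathbb R^d)^m$, the flow exists for all time and satisfies the following.*

*(a) If $\mu$ is supported on $n\le m$ points, then $\|u_t-f\|=O(e^{-t})$.*

*(b) Otherwise the parameters converge, $\inf_{t\ge0}\sigma_{\min}(J)>0$, and*
$$\lim_{t\to\infty}\|u_t-f\|\le\mu(\mathbb R)\,e^{L^2}\Big(\frac{2e^2L^2}{m}\Big)^m.$$

Part (b) gives, for the flow, the uniform non-degeneracy that Zheng et al. assume as (U1). In part (a) with $m>n$ the Jacobian must become singular as $t\to\infty$, but the rate is unaffected.

We first record a consequence of positivity. If $z_j$ is the projection of $w_j$ onto a subspace $E$, then

$$\nu_j^2|z_j|^2\big(1-e^{-2|z_j|^2}\big)\le2\|\nabla_Eu\|^2.\tag{7}$$

To see this, sum (2) over a basis of $E$ and split $se^s=s\cosh s+s\sinh s$ at $s=z_i\cdot z_j$. The first part gives a nonnegative quadratic form. The second has nonnegative entries, and its $j$th diagonal entry gives (7).

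By Corollary 4, the flow is global whenever the $\beta_j(0)$ are linearly independent. We assume this from now on. The next lemma uses the classical count of zeros in a Chebyshev system (Karlin and Studden, 1966).

**Lemma 8 (Limit points).** *The set $\Omega$ of limit points of $u_t$ is nonempty, compact and connected. Either $u_t\to f$, or there is $k\in\{1,\dots,m\}$ with the following properties.*

*Every $u_*\in\Omega$ equals $\sum_{i=1}^kA_i\varphi_{\tau_i}$, with $A_i>0$ and with distinct $\tau_i$ interior to the convex hull of $\operatorname{supp}\mu$. The function $R(\alpha)=\langle f-u_*,\varphi_\alpha\rangle$ is nonnegative. It vanishes only at the $\tau_i$, each time to order exactly two. If $\mu$ is supported on $n$ points, then $k\le n-1$.*

**Proof.** By (4) and (7), a neuron whose centre tends to infinity has $\nu_j\to0$. The trajectory is thus precompact, and its limit points are positive networks. Since $\|\nabla_{e_1^\perp}u_t\|\to0$, their centres lie on the first axis.

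Using $Pu=u$, we find
$$\frac d{dt}\frac{\langle u,f\rangle}{\|u\|}=\frac{\|Pf\|^2-\langle u,f\rangle^2/\|u\|^2}{\|u\|}\ge0,\qquad \frac d{dt}\|u\|=\frac{\langle u,f\rangle}{\|u\|}-\|u\|.$$
As $\langle u_0,f\rangle>0$, it follows that $0\notin\Omega$.

Since $\int_0^\infty\|\dot u\|^2<\infty$, each $u_*\in\Omega$ is a limit along times at which $\dot u\to0$. Hence
$$R(\alpha)=\int e^{s\alpha}d\mu(s)-\sum_iA_ie^{\tau_i\alpha}$$
vanishes with its derivative at each $\tau_i$.

If $f\in\Omega$, monotonicity of the energy gives $u_t\to f$. Otherwise $R\not\equiv0$. A nonzero sum of $l$ real exponentials has at most $l-1$ real zeros, counted with multiplicity. Thus $\operatorname{supp}\mu\not\subset\{\tau_i\}$, and $2k\le n+k-1$ in the finite case.

Moreover,
$$\prod_i(\partial_\alpha-\tau_i)^2R=\int\prod_i(s-\tau_i)^2e^{s\alpha}d\mu(s)>0.$$
By Rolle's theorem $R$ has at most $2k$ real zeros, so it has constant sign. That sign is positive because $\int R\,d\mu=\|f-u_*\|^2$.

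If some $\tau_i$ were not interior to the hull, we could use its factor only once and still get a function without zeros. That would allow only $2k-1$ zeros of $R$.

Finally, let $u_*^{(l)}\to u_*$ in $\Omega$. Convergence of the measures gives $k^{(l)}\ge k$ for large $l$. Hurwitz's theorem applied to $R$ gives $k^{(l)}\le k$. So $k$ is constant on the connected set $\Omega$. ∎

The following proposition is the main step. It is proved in Appendix A.

**Proposition 9 (Degenerate limits are exceptional).** *The initializations for which $u_t\not\to f$ and $k<m$ form a null set.*

The rate comes from an estimate that holds for any finite mixture, collinear or not.

**Lemma 10 (Full rate near a finite mixture).** *Let $f=\sum_{l=1}^nc_l\varphi_{s_l}$, with $c_l>0$ and distinct $s_l\in\mathbb R^d$. For every network (G) sufficiently close to $f$, we have $\|P^\perp f\|\le C\|u-f\|^{3/2}$. Hence every global trajectory that comes sufficiently close to $f$ satisfies $\|u_t-f\|=O(e^{-t})$.*

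**Proof.** Put $\delta=\|u-f\|$ and fix $l$. Set
$$z_j=w_j-s_l,\qquad b_j=a_j\prod_{l'\ne l}|w_j-s_{l'}|^2.$$
Testing $u-f$ with fixed polynomials gives
$$\sum_jb_j\ge c,\qquad \sum_jb_jz_j=O(\delta),\qquad \sum_jb_j|z_j|^2=O(\delta).$$

The map $\Psi(w)=P^\perp\varphi_w$ and its derivative vanish at every centre. Therefore
$$\mathrm D\Psi(s_l)+\mathrm D^2\Psi(s_l)z_j=O(|z_j|^2),$$
by Taylor's theorem if $|z_j|\le1$ and trivially otherwise. Summing with weights $b_j$ gives $\mathrm D\Psi(s_l)=O(\delta)$.

Some $j$ has $|z_j|^2=O(\delta)$. For this $j$, the trapezoidal rule gives
$$\Psi(s_l)=-\tfrac12\mathrm D\Psi(s_l)z_j+O(|z_j|^3)=O(\delta^{3/2}).$$
Summing over $l$ proves the first claim.

The residual $r=f-u$ solves $\dot r=-r+P^\perp f$, so $\dot\delta\le-\delta+C\delta^{3/2}$. This gives first $\delta=O(e^{-t/2})$. Then $\delta^{1/2}$ is integrable, and so $\delta=O(e^{-t})$. ∎

**Proof of Theorem 7.** In case (a), the second alternative of Lemma 8 has $k\le n-1<m$. Proposition 9 excludes it almost surely, and Lemma 10 gives the rate.

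In case (b), $f$ is not a network of width at most $m$, so almost surely $k=m$. The parameters then stay in a compact set with distinct centres and positive weights, on which $J$ is injective. They converge by Łojasiewicz's theorem for analytic gradient flows.

Let $r=f-u_*$. The function $R$ is entire, with $|R(z)|\le\|r\|e^{|z|^2/2}$. Apply the maximum principle to $R(z)/\prod_i(z-\tau_i)^2$ on the disc of radius $L+\sqrt{2m}$. On $[-L,L]$ it gives
$$|R|\le\|r\|\,e^{L^2+2m}(2L)^{2m}(2m)^{-m}.$$
Integrate against $\mu$ and use $\int R\,d\mu=\|r\|^2$. ∎

## 6 Conclusions

The Gauss–Newton flow preserves non-degeneracy for erf and Gaussian networks whenever there are at least $m$ irrelevant input directions. No such theorem holds for tanh committee machines. For Gaussian networks, the same law yields convergence from almost every initialization for all positive, compactly supported single-index mixtures, including at exact parametrization.

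Three questions remain open: global convergence for multi-index targets, bounds on the time spent near saddles, and non-degeneracy for $m>d-r$ without dummy inputs.

## Appendix A. Proof of Proposition 9

Fix a trajectory with $u_t\not\to f$ and $k<m$. We show that its parameters stay bounded while the flow expands volume along it without limit.

Constants may depend on the trajectory, and $t$ is large throughout. Put $\varepsilon=e^{-t}$ and $Y=\operatorname{span}\{\beta_j(0)\}$. Theorem 2 and (7) give

$$\nu_j|\beta_j|^2\le C\varepsilon(1+|\beta_j|),\qquad a_j|\beta_j|^2\le C\varepsilon,\qquad \|\partial_eu\|\ge\lambda_0\varepsilon|e|\quad(e\in Y).\tag{8}$$

**Step 1: Coordinates near the limit set.** Let $\Sigma$ be a relatively compact neighbourhood of $\Omega$ in the manifold of positive networks with $k$ distinct centres on the axis. Let $\bar u=\sum_iA_i\varphi_{\tau_i}$ be the point of $\Sigma$ nearest to $u$. It depends smoothly on $u$.

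Decompose $f=f_T+\rho$, with $f_T\in T_{\bar u}\Sigma$ and $\rho\perp T_{\bar u}\Sigma$. Define

$$\Delta=\big(\|u-\bar u\|^2+\varepsilon^2\big)^{1/2},\quad \eta=\|f_T-\bar u\|+\Delta^{1/2},\quad H=\langle\rho,u\rangle,\quad p=\|P\rho\|.$$

Then $\Delta,\eta\to0$, and $H=\langle\rho,u-\bar u\rangle=O(\Delta)$.

The potential $\varrho(\alpha)=\langle\rho,\varphi_w\rangle$ depends only on $\alpha$ and has double zeros at the $\tau_i$. On compact intervals it is close, with its derivatives, to a function $R$ of Lemma 8. Its tails are dominated by $\int e^{s\alpha}d\mu$, because the $\tau_i$ are interior to the hull.

There are thus disjoint intervals $I_i$ of fixed length, centred at $\tau_i$, on which $\varrho''\ge c$. Outside these intervals,

$$\varrho(\alpha)\ge c(1+\alpha^2)\sum_ie^{\tau_i\alpha},\qquad |\varrho'|\le C\varrho.\tag{9}$$

Write $j\in\mathcal C_i$ if $\alpha_j\in I_i$. For such $j$, put $x_j=\alpha_j-\tau_i$ and $z_j=(x_j,\beta_j)$. Call the remaining neurons *outliers*. Since $H=\sum_ja_j\varrho(\alpha_j)\ge0$, we have $\sum_{j\in\mathcal C_i}a_jx_j^2=O(H)$. Set

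$$B_i=\sum_{\mathcal C_i}a_j,\qquad M_i=\sum_{\mathcal C_i}a_jx_j,\qquad M_i^\perp=\sum_{\mathcal C_i}a_j\beta_j.$$

For $\psi(\alpha)=\alpha^le^{\tau_{i'}\alpha}$ with $l\le2$, Taylor's theorem and (9) give

$$\sum_ja_j\psi(\alpha_j)-\sum_iA_i\psi(\tau_i)=\sum_i\big[(B_i-A_i)\psi(\tau_i)+M_i\psi'(\tau_i)\big]+O(H).\tag{10}$$

For $l\le1$ the left side vanishes, since $u-\bar u\perp T_{\bar u}\Sigma$. The resulting Gram system is uniformly invertible. Hence $B_i-A_i=O(H)$ and $M_i=O(H)$, and (10) is $O(H)$ for $l=2$ as well.

Pairing $\nabla_{e_1^\perp}u$ with $\varphi_{\tau_{i'}}$ gives $\sum_ja_j\beta_je^{\tau_{i'}\alpha_j}=O(\varepsilon)$. An outlier contributes $O(H)$ if $|\beta_j|\le1$, and $O(\varepsilon)$ otherwise. Also $\sum_{\mathcal C_i}a_j|\beta_j||x_j|=O(\Delta)$. It follows that $M_i^\perp=O(\Delta)$.

**Step 2: Evolution of $H$ and $\Delta$.** Expand each cluster around $\tau_i$. When $|\beta_j|\ge1$, bound each term directly by $C\nu_j|\beta_j|=O(\varepsilon)$. This gives

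$$\sum_i\sum_{\mathcal C_i}a_j\varphi_{w_j}=\bar u+O(\Delta),\qquad G_i:=\frac1{B_i}\sum_{\mathcal C_i}a_j\nabla_w\varphi_{w_j}=\nabla_w\varphi_{\tau_i}+O(\Delta).$$

By positivity, every outlier then has $\nu_j=O(\Delta)$.

Let $j$ be the neuron of $\mathcal C_i$ with the largest $a_j$. It has $|z_j|^2=O(\Delta)$ and $x_j^2=O(H)$. The trapezoidal rule gives

$$\varphi_{w_j}-\tfrac12z_j\cdot(\nabla_w\varphi_{w_j}+G_i)=\varphi_{\tau_i}+O(\Delta^{3/2}).$$

The left side and the components of $G_i$ lie in $\operatorname{Im}J$.

Let $\mathsf E$ denote conditional expectation given the first input coordinate. It replaces $\varphi_w$ by $\varphi_\alpha$. After applying $\mathsf E$, the errors in these approximations of $\nabla_w\varphi_{\tau_i}$ and $\varphi_{\tau_i}$ improve to $O(H)$ and $O(H^{3/2})$.

The coefficients of $\partial_\alpha\varphi_{\tau_i}$ in $f_T$ are $O(\eta)$. Substituting the approximations produces a vector $Z=J\zeta$ with

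$$\|f_T-Z\|=O(\eta\Delta),\qquad \|\mathsf E(f_T-Z)\|=O(\eta H),\tag{11}$$

and all $w$-components of $\zeta$ are $O(\eta)$.

Set $\xi=Pf-f_T$. Since $Pf=P\rho+Z+P(f_T-Z)$ and $\rho=\mathsf E\rho\perp f_T$, we obtain

$$\|\xi\|\le p+C\eta\Delta,\qquad \langle\rho,Pf\rangle=p^2+O(\eta H+\eta\Delta p).$$

Next, $\dot\rho=-\dot f_T$ is a combination of the $\partial_\alpha^l\varphi_{\tau_i}$ with $l\le2$. Its coefficients are $O(\|\dot u\|)=O(p+\eta)$. Differentiating $\langle\rho,\bar u\rangle=0$ gives $\langle\dot\rho,\bar u\rangle=0$. So (10) yields $\langle\dot\rho,u\rangle=O((p+\eta)H)$.

Finally, $\dot u=Pf-u$ implies $\Delta\dot\Delta=\langle u-\bar u,\xi\rangle-\Delta^2$. Altogether,

$$\dot H+H=p^2+O\big((p+\eta)H+\eta\Delta p\big),\qquad |\dot\Delta+\Delta|\le p+C\eta\Delta.\tag{12}$$

**Step 3: A slope inequality.** We claim that there is $p_0>0$ such that

$$p\le p_0\quad\Longrightarrow\quad H\le p\Delta/10.\tag{13}$$

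Fix a large $\Lambda$. The function $\chi(w)=\langle\rho,g_w\rangle=\varrho(\alpha)e^{-|w|^2/2}$ satisfies $\chi\le p$ and $|\nabla\chi|\le p$ at each centre. If $p$ is small in terms of $\Lambda$, then (9) forces every outlier to have $|w_j|\ge\Lambda$. There $|\nabla\chi|\ge(\Lambda-C)\chi$. So an outlier contributes $\nu_j\chi(w_j)\le Cp\Delta/\Lambda$ to $H$.

For a cluster, use the tangent vector
$$Z_i=\sum_{\mathcal C_i}a_j(x_j-M_i/B_i)\,\partial_\alpha\varphi_{w_j}.$$
It satisfies $\langle\rho,Z_i\rangle\ge c\sum_{\mathcal C_i}a_jx_j^2-CH^2$. Its coefficients sum to zero, so we may subtract $\partial_\alpha\varphi_{\tau_i}$ in each term. Splitting according to $|\beta_j|\le\Lambda$ or $|\beta_j|>\Lambda$, and using (8), gives
$$\|Z_i\|\le C_\Lambda\sqrt{H\Delta}+C\Delta/\Lambda.$$

Now $\langle\rho,Z_i\rangle\le p\|Z_i\|$. Summing all contributions and absorbing gives
$$H\le C_\Lambda p^2\Delta+Cp\Delta/\Lambda.$$
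Choosing $\Lambda$ and then $p_0$ proves (13).

**Step 4: Decay of the normal velocity.** Put $q=H/\Delta$. By (13), $q\le p_0/10$ implies $q\le p/10$, and $q\ge p_0/10$ implies $p\ge p_0$.

At $q=p_0/10$, (12) gives
$$\Delta\dot q=(\dot H+H)-q(\dot\Delta+\Delta)>0.$$
So if $q\ge p_0/10$ at a late time, this persists. Then $\dot H\ge p_0^2/2$, which contradicts $H\to0$. Hence $q\le p/10$ for all large $t$.

Set $h=H/\Delta^2$ and $\omega=p/\Delta$, so that $\omega\ge10h$. From (12),

$$\dot h=h+\frac{(\dot H+H)-2q(\dot\Delta+\Delta)}{\Delta^2}\ge\frac12\omega^2-C\eta^2\ge50h^2-C\eta^2.\tag{14}$$

Since $\eta\to0$ and $h$ does not blow up in finite time, $h\to0$. Thus $\int_t^{t+1}\omega^2\to0$. Also, by (12),

$$\frac d{dt}\log\Delta\le-1+\omega+C\eta.\tag{15}$$

It follows that $\Delta=O(e^{-t/2})$.

We next show that $\eta$ and $\omega$ are integrable. The energy is analytic on $\Sigma$, with gradient $\bar u-f_T$, and it takes a constant value $\mathcal F_\infty$ on $\Omega$. The Łojasiewicz inequality (Łojasiewicz, 1963) gives $\varkappa\in(1,2)$ such that, near $\Omega$,
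$$|\mathcal F[\bar u]-\mathcal F_\infty|^\varkappa\le C\|f_T-\bar u\|^2.$$

By Step 2, unit vectors of $T_{\bar u}\Sigma$ lie within $C\Delta$ of $\operatorname{Im}J$. Hence $\|f_T-\bar u\|\le\|\dot u\|+C\Delta$. Moreover,
$$\mathcal F[u]=\mathcal F[\bar u]-H+\tfrac12\|u-\bar u\|^2.$$
So $\mathcal E=\mathcal F[u]-\mathcal F_\infty+e^{-t}$ satisfies
$$-\dot{\mathcal E}=\|\dot u\|^2+e^{-t}\ge c\,\mathcal E^\varkappa.$$

Therefore $\int_t^\infty\eta^2=O(t^{-b})$, where $b=1/(\varkappa-1)>1$. By (14), the same bound holds for $\int_t^\infty\omega^2$. Cauchy–Schwarz on dyadic intervals, followed by (15), gives

$$\int^\infty(\eta+\omega)\,dt<\infty,\qquad \Delta=O(\varepsilon),\qquad H=o(\varepsilon^2),\qquad \int^\infty\frac{\|\xi\|}{\varepsilon}\,dt<\infty.\tag{16}$$

**Step 5: The centres are bounded.** We claim that every parameter variation $\delta$ satisfies

$$|\delta w_j|\le C(1+|\beta_j|)\,\|J\delta\|/\varepsilon.\tag{17}$$

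Every $c\in\mathbb R^m$ equals $Xe$ for some $e\in Y$. By (5) and (8),

$$|c_j|\le L_j\Big\|\sum_ic_ig_{w_i}\Big\|,\qquad L_j=\frac{\nu_j|\beta_j|}{\lambda_0\varepsilon}.$$

Translate $w_j$ to the origin, and first consider only the centres in the unit ball. For a unit vector $y$, the moments $\sum_ic_i(w_i\cdot y)^l$ satisfy a linear recurrence of order at most $m$ with bounded coefficients. By polarization, the $l$th moment tensor is at most $C^l$ times the largest moment tensor of degree below $m$. Since $\sum_lC^l/\sqrt{l!}<\infty$, these low moments control $\|\sum_ic_i\varphi_{w_i}\|$.

By duality, there is a polynomial $b$ of degree below $m$, with coefficients $O(L_j)$, such that $b(0)=1$ and $b$ vanishes at the other centres in the ball. Multiply it by $1-w\cdot w_i/|w_i|^2$ for each remaining centre. Applying (6) to $b(w)^2(\ell\cdot w)$ gives
$$\nu_j|\delta w_j|\le CL_j^2\|J\delta\|.$$
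With (8), this proves (17).

Now $\dot u=(Z-u)+(Pf-Z)$. The first tangent vector moves the centres at speed $O(\eta)$. The second has norm $O(p+\eta\Delta)$. So (16) and (17) give
$$|\dot w_j|\le C(1+|w_j|)(\eta+\omega).$$
By Grönwall's inequality, all centres are bounded.

**Step 6: Expansion of volume.** Equation (1) is the gradient flow of $\mathcal F$ in the metric $J^*J$. Its divergence with respect to the Riemannian volume is $\operatorname{tr}Q-m(d+1)$, where

$$Q(\delta)=\langle P^\perp f,\mathrm D^2u[\delta,\delta]\rangle=\sum_ja_j\big\langle\rho-\xi,\mathrm D^2\varphi_{w_j}[\delta w_j,\delta w_j]\big\rangle.$$

The mixed terms in $\delta a_j\,\delta w_j$ drop out because they are tangent. On bounded intervals $\varrho''\ge c-C\varrho$. Together with (17), this gives

$$Q(\delta)\ge c\sum_ja_j\,\delta\alpha_j^2-C\,\frac{H+\|\xi\|}{\varepsilon^2}\,\|J\delta\|^2.\tag{18}$$

Since $k<m$, there is a unit vector $e\in Y$ orthogonal to all $M_i^\perp$. Take $\delta\alpha_j=\beta_j\cdot e$, with all other components zero, and put $S=\sum_ja_j(\beta_j\cdot e)^2=O(\varepsilon)$.

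The coefficients $a_j\beta_j\cdot e$ sum to zero in each cluster, and outliers now have $a_j=O(H)$. Therefore
$$\|J\delta\|+\|\partial_eu\|\le C\sqrt{S\varepsilon}+CH.$$
The conservation law gives $\|\partial_eu\|\ge\lambda_0\varepsilon$. Hence $S\ge c\varepsilon$ and $\|J\delta\|\le C\varepsilon$.

So the nonnegative form in (18) has trace at least $c/\varepsilon$, and

$$\operatorname{tr}Q\ge\frac1\varepsilon\Big(c-C\,\frac{H+\|\xi\|}{\varepsilon}\Big).$$

By (16), the integral of the divergence over $[t,t+1]$ tends to infinity. The volume Jacobian $\mathcal J_l$ of the time-$l$ map therefore tends to infinity at this initial point as $l\to\infty$ through the integers.

Let $\mathcal S_\Lambda$ be the Borel set of initial points in the proposition whose parameters $(a,w)$ remain bounded by $\Lambda$. By Step 5, countably many of these sets cover all such points. Flow maps are injective, and bounded parameter sets have finite Riemannian volume. Hence
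$$\sup_l\int_{\mathcal S_\Lambda}\mathcal J_l\,d\mathrm{vol}<\infty.$$
Fatou's lemma shows that $\mathcal S_\Lambda$ is null. ∎
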